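\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\eig}{eig}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Closed-loop Stochastic Event-based Schedules in Cognitive Radio Sensor Networks: Lower Guaranteed Rates and the Complexity of Their Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of closed-loop stochastic event triggers for remote estimation of a linear Gaussian plant with positive definite noise covariances, over a channel that is idle independently with probability $\lambda$ in each slot. Write a communication rate as $\lambda(1-e^{-\ell})$, and let $\ell_{cl}$ be the smallest exponent that the bounds of Huang et al.\ can guarantee under a mean error covariance constraint. Their design solves a biconvex program by branch-and-bound. We prove that, when the dimensions are part of the input, this program is NP-hard to approximate within any constant factor. We then improve on its global optimum by letting the trigger weight depend on the current error covariance. Every feasible point of the program yields a scheduler with an exact minimum mean squared error estimator, the same covariance bound, and at most $2/3$ of the guaranteed exponent. If the sensor can run a Kalman filter and send its estimate, the design becomes geodesically convex. The exponent $(2/3+\epsilon)\ell_{cl}$ is then reached, with the covariance bound relaxed by a factor $1+\delta$, by a number of convex programs polynomial in the size of the data, $1/\epsilon$, $\log(1/\delta)$ and $|\log\ell_{cl}|$. The constant $2/3$ is best possible for schedulers under which an unsent measurement stays conditionally Gaussian.
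\end{abstract}

\begin{IEEEkeywords}
Stochastic event trigger; Cognitive radio sensor network; Geodesic convexity; Hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}
A node of a cognitive radio sensor network (CRSN) may transmit only while the licensed users leave the spectrum idle~\cite{akan}. When it reports to a remote estimator, it should use as few of the idle slots as the required accuracy allows.

Event-based schedules do so by making silence informative. Wu et al.~\cite{wu13} compared the normalized innovation with a threshold and derived an approximate estimator. Han et al.~\cite{han} randomized the threshold, which makes a Kalman-type recursion the exact minimum mean squared error (MMSE) estimator, and tuned the open-loop trigger by semidefinite programming. Weerakkody et al.~\cite{weera} treated several sensors. For a sensor with a local Kalman filter, Wu et al.~\cite{wu16} chose time-varying trigger parameters by finite-horizon dynamic programming, and Demirel et al.~\cite{demirel} evaluated the performance of a fixed scalar weight.

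The closest work is that of Huang et al.~\cite{huang}, who brought the triggers of~\cite{han} to the CRSN and gave a design method for the closed-loop matrix weight. Their Theorem~4 reduces the design to a biconvex program, which they solve by branch-and-bound without a complexity bound. We know of no later improvement of this theorem. Two questions remain: whether the program can be solved efficiently, and whether its optimum is the right target.

The answer to both is negative, the first under the assumption $\mathrm P\ne\mathrm{NP}$. The covariance bound of~\cite{huang} credits a received packet with no more information than a silent slot. The obstacle to crediting it fully is that the transmission probability depends on the random error covariance, so the mean Riccati map need not be concave. We remove this obstacle by whitening the innovation in a fixed Gram--Schmidt order and using decreasing weights. Throughout, the noise covariances are positive definite and channel access is i.i.d. With $\ell_{cl}$ denoting the best rate exponent guaranteed by the bounds of~\cite{huang}, our contributions are as follows.
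\begin{enumerate}
\item \textbf{A Lower Guaranteed Rate.} The whitened scheduler has an exact MMSE estimator and an exact rate (\textbf{Theorem~\ref{t1}}). It sends raw measurements and meets the covariance bound with exponent at most $\frac23\ell_{cl}$. For $m$ outputs, a scalar bisection already gives $\frac{2m}{m+2}\ell_{cl}$ (\textbf{Theorem~\ref{t2}}).
\item \textbf{Hardness of the Biconvex Program.} In unbounded dimension, the program of~\cite{huang} is NP-hard to approximate within any constant factor. Moreover, the limiting factor $2$ of the bisection cannot be lowered in polynomial time by raw-measurement designs certified through Theorem~\ref{t1}, unless $\mathrm P=\mathrm{NP}$ (\textbf{Theorem~\ref{t3}, Corollary~\ref{c1}}).
\item \textbf{An Efficient Global Design.} If the sensor sends a local Kalman estimate, the design is geodesically convex. A sequence of convex programs approaches an exponent of at most $\frac23\ell_{cl}$ at a polynomial rate, with an arbitrarily small relaxation of the covariance bound (\textbf{Theorem~\ref{t4}, Corollary~\ref{c2}}). The constant $\frac23$ is sharp among schedulers that keep an unsent measurement Gaussian (\textbf{Proposition~\ref{p1}}).
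\end{enumerate}

Normalized innovations, time-varying weights and local filters all appear in the works above. Our use of concavity follows Sinopoli et al.~\cite{sinopoli}, and mixtures of Riccati maps over subsets of the outputs appear in~\cite{liu}. For $\lambda=1$, the design in 3) is close to the sequential rate-distortion program of Tanaka et al.~\cite{tanaka}. To handle every $\lambda$ we use the geometry of positive definite matrices~\cite{sra}. The idea that geodesic convexity gives the convex--concave procedure a global rate is due to Weber and Sra~\cite{weber}.

Section~\ref{s2} states the problem. Sections~\ref{s3} and~\ref{s4} treat sensors that send raw measurements and local estimates, respectively. Section~\ref{s5} gives examples, Section~\ref{s6} concludes, and the Appendix contains the longer proofs.

\textit{Notations:} Inequalities between symmetric matrices refer to the semidefinite order. We write $\limsup_k X_k\le M$ if, for every $c>0$, $X_k\le M+cI$ for all large $k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $i$th largest eigenvalue is $\eig_i(\cdot)$, $\e_i$ is a coordinate vector, and $t_+=\max\{t,0\}$.

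\section{Problem Formulation}\label{s2}
\subsection{System Structure}
The plant is
\begin{equation}\label{plant}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $(A,C)$ detectable. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian, with covariances $\Pi_0\ge0$, $Q>0$ and $R>0$. The condition $Q>0$ is also needed by the programs of~\cite{huang}, which contain $Q^{-1}$.

The channel is idle when $\eta_k=1$. The $\eta_k$ are i.i.d.\ Bernoulli variables with mean $\lambda\in(0,1]$, independent of the plant. The sensor's decision is $\varepsilon_k\in\{0,1\}$, and a packet is delivered when $\eta_k\varepsilon_k=1$. As in~\cite{huang}, the estimator can tell a busy slot from a silent one. Its information $\I_k$ consists of $\eta_j$, $\eta_j\varepsilon_j$ and the delivered packets for $j\le k$. Let $\hat x_k^-,P_k^-$ be the conditional mean and covariance of $x_k$ given $\I_{k-1}$, and let $\hat x_k,P_k$ be those given $\I_k$.

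The closed-loop scheduler of~\cite{han,huang} forms $z_k=y_k-C\hat x_k^-$ from the estimator's feedback. It stays silent with probability $\exp(-\frac12z_k^\top Zz_k)$, where $Z\ge0$ is constant, and otherwise sends $y_k$.

\subsection{Problem of Interest}
The communication rate and its \emph{exponent} $\ell$ are defined by
\[
\gamma=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E[\eta_k\varepsilon_k]=\lambda(1-e^{-\ell}).
\]
The rate increases with $\ell$, and $\gamma\approx\lambda\ell$ at low rates.

\begin{problem}\label{q1}
Given $M>0$, minimize $\gamma$ subject to $\limsup_k\E[P_k^-]\le M$.
\end{problem}

To describe what~\cite{huang} guarantees for this problem, put
\begin{align*}
h(X)&=AXA^\top+Q,\qquad S(X)=CXC^\top+R,\\
W(X,Z)&=Z(I+S(X)Z)^{-1},\\
g_{\lambda,Z}(X)&=h(X)-\lambda AXC^\top W(X,Z)CXA^\top.
\end{align*}
For $Z>0$ we have $W=(S+Z^{-1})^{-1}$. Call $(X,Z)$ \emph{admissible} if
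\[
Z\ge0,\qquad 0<X\le M,\qquad g_{\lambda,Z}(X)\le X.
\]
Let $a(X,Z)$ be the list $a_1\ge\dots\ge a_m\ge0$ of logarithms of the eigenvalues of $I+S(X)Z$, and let
\[
\ell(X,Z)=\tfrac12\log\det(I+S(X)Z)=\tfrac12\textstyle\sum_ia_i .
\]
For an admissible pair, \cite[Lemmas 3 and 4]{huang} show that the constant weight $Z$ meets the constraint of Problem~\ref{q1} with exponent at most $\ell(X,Z)$. The best such guarantee solves the following form of~\cite[Problem 4]{huang}.

\begin{problem}\label{q2}
Find $\ell_{cl}=\min\{\ell(X,Z):(X,Z)\text{ admissible}\}$.
\end{problem}

Except in Theorem~\ref{t3}, we assume that an admissible pair exists. The minimum is then attained, since $Q\le X\le M$ and $S(X)\ge R$. The biconvex program of~\cite[Theorem 4]{huang} minimizes the surrogate $\tr(S(X)Z)$ over the same pairs, so its guarantee is no better than $\ell_{cl}$. The same is true of the open-loop design of~\cite[Theorem 2]{huang}, whose exponent has $S(X)$ replaced by the larger stationary output covariance. We therefore take $\ell_{cl}$ as the benchmark.

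\section{Raw-Measurement Scenario}\label{s3}
In this section a packet contains $y_k$, as in~\cite{huang}. Only the trigger weight changes.

\subsection{Performance Analysis and Parameter Design}
Fix an invertible $H\in\mathbb R^{m\times m}$ and weights $\theta_1\ge\dots\ge\theta_m\ge0$. For $P\ge0$, let $T(P)$ be the lower triangular Cholesky factor of $HS(P)H^\top$, and let $b_i(P)$ be the $i$th column of $PC^\top H^\top T(P)^{-\top}$. The \emph{whitened scheduler} $(H,\theta)$ computes $\xi_k=T(P_k^-)^{-1}Hz_k$ and stays silent with probability
\begin{equation}\label{trigger}
\exp\Big(-\tfrac12\textstyle\sum_i\theta_i\xi_{k,i}^2\Big).
\end{equation}
This is the closed-loop rule with a weight that depends on $P_k^-$. The estimator can feed that weight back together with $C\hat x_k^-$. Define
\begin{align}
q&=\prod_i(1+\theta_i)^{-1/2},\qquad \mu_i=1-\frac{q}{1+\theta_i},\notag\\
\G(P)&=h(P)-\lambda\sum_i\mu_iAb_i(P)b_i(P)^\top A^\top.\label{G}
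\end{align}

\begin{theorem}\label{t1}
Under a whitened scheduler, $x_k$ is Gaussian given $\I_{k-1}$ and given $\I_k$. With $\hat x_0^-=0$, $P_0^-=\Pi_0$ and $b_{k,i}=b_i(P_k^-)$, the MMSE estimator is as follows.

\noindent Measurement Update:
\begin{equation}\label{update}
\begin{split}
\hat x_k&=\hat x_k^-+\eta_k\varepsilon_k\sum_ib_{k,i}\xi_{k,i},\\
P_k&=P_k^--\eta_k\sum_i\frac{\theta_i+\varepsilon_k}{1+\theta_i}\,b_{k,i}b_{k,i}^\top.
\end{split}
\end{equation}
Time Update: $\hat x_{k+1}^-=A\hat x_k$, $P_{k+1}^-=h(P_k)$.

\noindent The rate is exactly $\lambda(1-q)$. If $X>0$ and $\G(X)\le X$, then $\limsup_k\E[P_k^-]\le X$.
\end{theorem}
\begin{proof}
See Appendix~\ref{aB}.
\end{proof}

Call $(H,\theta)$ \emph{certified} by $X>0$ if $\G(X)\le X\le M$. For a list $a_1\ge\dots\ge a_d\ge0$, define
\begin{equation}\label{phi}
\varphi(a)=\max_{1\le j\le d}\frac{a_1+\dots+a_j}{j+2}.
\end{equation}

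\begin{theorem}\label{t2}
\begin{enumerate}
\item Let $(X,Z)$ be admissible and $a=a(X,Z)$. Choose $H$ such that
\begin{equation}\label{frame}
HS(X)H^\top=I,\qquad Z=H^\top\diag(e^{a_i}-1)H,
\end{equation}
and set $\theta_i=e^{(a_i-\varphi(a))_+}-1$. Then $(H,\theta)$ is certified by $X$ and has exponent $\varphi(a)\le\frac23\ell(X,Z)$.
\item The least exponent of a certified whitened scheduler is
\[
\ell_w=\min_{(X,Z)\text{ admissible}}\varphi(a(X,Z))\le\tfrac23\ell_{cl}.
\]
\item The least exponent of a certified whitened scheduler with equal weights is at most $\frac{2m}{m+2}\ell_{cl}$. It can be found by bisection, with one linear matrix inequality (LMI) feasibility test per step.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{aC}.
\end{proof}

\begin{remark}
For $m\le2$, which covers every example in~\cite{huang}, the bisection alone matches or improves the global optimum of the biconvex program. For $m=1$ it attains $\frac23\ell_{cl}$.
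\end{remark}

\subsection{Hardness of the Biconvex Program}
Part 1) of Theorem~\ref{t2} needs a good admissible pair as input. The next theorem shows that such a pair is hard to find. The dimensions $n$ and $m$ are part of the input.

\begin{theorem}\label{t3}
Fix a rational $\lambda\in(0,1]$ and $\epsilon\in(0,1)$. There is a constant $\ell_\epsilon>0$ with $e^{2\ell_\epsilon}\le1+\epsilon$ such that, for rational $(A,C,Q,R,M)$ with $A$ nilpotent and $Q,R,M>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Y)] Some admissible pair has $\ell(X,Z)\le\ell_\epsilon$.
\item[(N)] Even with $M$ replaced by $(1+\frac1n)M$, every admissible pair has
\[
\ell(X,Z)\ge1/\epsilon,\qquad\varphi(a(X,Z))\ge(2-\epsilon)\ell_\epsilon.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{aD}.
\end{proof}

\begin{corollary}\label{c1}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, in rational numbers and on every feasible instance, either of the following:
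\begin{enumerate}
\item an admissible pair that minimizes $\tr(S(X)Z)$, $\ell(X,Z)$ or $\lambda(1-e^{-\ell(X,Z)})$ within a constant factor;
\item a whitened scheduler and a certificate $X$, with exponent at most $c\,\ell_{cl}$ for a constant $c<2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Admissibility and certification are rational matrix inequalities, so the output can be checked in polynomial time. We have $2\ell\le\tr(S(X)Z)\le e^{2\ell}-1$ for $\ell=\ell(X,Z)$. Hence an algorithm of the first kind separates (Y) from (N) when $\epsilon$ is small. By part 2) of Theorem~\ref{t2}, one of the second kind does so when $\epsilon<2-c$.
\end{proof}

\section{Local-Estimate Scenario}\label{s4}
By Corollary~\ref{c1}, an efficient design that improves on $\ell_{cl}$ in all dimensions needs a further ingredient. We let the sensor compute $s_k=\E[x_k\mid y_0,\dots,y_k]$ and send $s_k$ in place of $y_k$, as in~\cite{wu16,demirel}. This asks more of the sensor than~\cite{huang} does, and a packet now holds $n$ numbers.

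\subsection{Performance Analysis and Problem Reformulation}
We use the following standard facts~\cite{anderson}. The error $x_k-s_k$ is independent of $y_0,\dots,y_k$ and has a deterministic covariance $\bar P_k$. The vectors $s_0$ and $s_{k+1}-As_k$, $k\ge0$, are independent and Gaussian, the latter with covariances $G_k=h(\bar P_k)-\bar P_{k+1}$. Let
\[
r(X)=X-XC^\top S(X)^{-1}CX.
\]
The iterates of $h\circ r$ converge from every $X\ge0$ to a unique fixed point $X_K$. Thus $\bar P_k\to\bar P=r(X_K)$ and $G_k\to G=h(\bar P)-\bar P$.

The sensor applies the whitened scheduler to the fully observed process $s_k$, with $H\in\mathbb R^{n\times n}$ and $z_k=s_k-\hat x_k^-$. The covariance of $z_k$ may now be singular. We obtain $\xi_k$ by Gram--Schmidt orthonormalization of the entries of $Hz_k$ under their conditional law given $\I_{k-1}$. Whenever a residual has zero variance, the sensor uses a fresh standard normal variable as that entry of $\xi_k$.

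Multiply the state by a scalar so that $Q\ge I$, and fix a tolerance $\delta\in(0,1]$.

\begin{problem}\label{q3}
Find the least $\ell\ge0$, denoted $\ell_f$, for which there are symmetric $U,N$ with
\begin{align}
&U\ge(1-\lambda)AUA^\top+\lambda e^{-\ell}ANA^\top+G+\delta I,\label{fa}\\
&0<N\le U\le(1+2\delta)M-\bar P,\label{fb}\\
&\log\det U-\log\det N\le2\ell.\label{fc}
\end{align}
\end{problem}

A feasible triple is \emph{balanced} if \eqref{fc} holds with equality. For a feasible triple define
\begin{equation}\label{balance}
\begin{split}
\mathcal B(U,N,\ell)&=(U,\,e^{\ell'-\ell}N,\,\ell'),\\
\ell'&=\frac{n\ell+\log\det U-\log\det N}{n+2}.
\end{split}
\end{equation}
Then $0\le\ell'\le\ell$ and $e^{-\ell}N$ is unchanged. Substitution shows that $\mathcal B(U,N,\ell)$ is feasible and balanced.

\begin{lemma}\label{l1}
Let $(U,N,\ell)$ be feasible and balanced. Choose $H$ and $\theta_1\ge\dots\ge\theta_n\ge0$ with
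\[
HUH^\top=I,\qquad HNH^\top=\diag\big((1+\theta_i)^{-1}\big).
\]
The resulting scheduler keeps $x_k$ conditionally Gaussian, has exponent exactly $\ell$, and satisfies $\limsup_k\E[P_k^-]\le(1+2\delta)M$.
\end{lemma}
\begin{proof}
See Appendix~\ref{aE}, which also gives the MMSE estimator.
\end{proof}

\subsection{Geodesically Convex Programming}
Constraint \eqref{fc} is not convex in the usual sense. It is affine, however, along weighted geometric means of matrices, and these means also preserve \eqref{fa} and \eqref{fb}. Algorithm~\ref{alg} exploits this. Each iteration is a determinant maximization problem with three LMIs of size $n$. Put
\[
L=\log\big(3\|M\|(1+\|A\|^2)/\delta\big).
\]

\begin{algorithm}[t]
\caption{Global solution of Problem~\ref{q3}}\label{alg}
\begin{algorithmic}[1]
\STATE Solve $U=(1-\lambda)AUA^\top+G+2\delta I$;
\STATE $(U_0,N_0,\ell_0)\leftarrow\mathcal B(U,U,L)$;
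\FOR{$t=0,1,2,\dots$}
\STATE Find $(U,N)$ minimizing $\tr(U_t^{-1}U)-\log\det N$ subject to \eqref{fa} and \eqref{fb} with $\ell=\ell_t$;
\STATE $(U_{t+1},N_{t+1},\ell_{t+1})\leftarrow\mathcal B(U,N,\ell_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t4}
Suppose that $Q\ge I$ and that Problem~\ref{q2} is feasible. Then Problem~\ref{q3} is feasible, each of its local minima is global, and
\[
\ell_f\le\ell_w\le\tfrac23\ell_{cl}.
\]
Every iterate of Algorithm~\ref{alg} is feasible and balanced, and
\begin{equation}\label{rate}
\ell_t\le\ell_f+\frac{n(n+2)L^2}{t},\qquad t\ge1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{aF}.
\end{proof}

The error in \eqref{rate} is additive. A relative error, which matters at low rates, is obtained by discarding idle slots. If each idle slot is kept with probability $2^{-j}$, using a coin known to both ends, the access probability becomes $2^{-j}\lambda$.

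\begin{corollary}\label{c2}
Under the assumptions of Theorem~\ref{t4}, let $\ell_{cl}>0$ and $0<\epsilon\le\frac18$. For $j=0,1,\dots$, run $\lceil n(n+2)L^2/\epsilon^2\rceil$ iterations of Algorithm~\ref{alg} with access probability $2^{-j}\lambda$, skipping any $j$ whose initial triple is undefined or infeasible. Keep the scheduler of least rate. Once $j$ reaches $\lceil\log_2(\epsilon/\ell_{cl})\rceil_+$, this scheduler satisfies $\limsup_k\E[P_k^-]\le(1+2\delta)M$ and
\[
\gamma\le\lambda\big(1-e^{-(2/3+7\epsilon)\ell_{cl}}\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{aG}.
\end{proof}

\begin{remark}
Theorem~\ref{t4} and Corollary~\ref{c2} count convex programs, each taken as solved exactly. The relaxation of $M$ is not what makes the problem tractable: $\delta$ enters the count only through $\log(1/\delta)$, while Theorem~\ref{t3} tolerates a relaxation of $1/n$.
\end{remark}

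\section{Examples}\label{s5}
All values in this section come from closed-form expressions.

\subsection{Sharpness of the Constant $2/3$}
For $\sigma\in(0,1)$, take $Q=I$, $R=1$ and
\begin{equation}\label{example}
\begin{gathered}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\\
M=\diag\big(2-\tfrac\lambda2(1-\sigma),\,1\big).
\end{gathered}
\end{equation}
An admissible pair has $X_{22}=1$, and hence $g_{\lambda,Z}(X)=\diag(2-\frac\lambda2(1-e^{-a_1}),1)$. Therefore $\ell_{cl}=\frac12\log(1/\sigma)$, attained at $X=M$.

\begin{proposition}\label{p1}
For \eqref{example}, consider any causal scheduler, with arbitrary memory and packet contents, under which $y_k$ is Gaussian given $\I_{k-1}$, $\eta_k=1$ and $\varepsilon_k=0$. If $\limsup_k\E[P_k^-]\le M$, its exponent is at least $\frac23\ell_{cl}$.
\end{proposition}
\begin{proof}
For $k\ge1$, $y_k\sim\mathcal N(0,2)$ is independent of $(\I_{k-1},\eta_k)$. Let $q_k=\Pr(\varepsilon_k=0\mid\I_{k-1},\eta_k=1)$. The conditional density of $y_k$ under silence, multiplied by $q_k$, is at most the $\mathcal N(0,2)$ density. Comparing their maxima shows that its variance is at least $2q_k^2$. Thus
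\[
\E[\Cov(y_k\mid\I_k)]\ge2(1-\lambda)+2\lambda\E[q_k^3].
\]
The first entry of $x_{k+1}$ equals $y_k/2$ plus a variable of variance $3/2$ that is independent of $(y_k,\I_k)$. Hence $\E[P_{k+1}^-]_{11}\ge2-\frac\lambda2(1-\E[q_k^3])$. The constraint and Jensen's inequality give $\limsup_k\E[q_k]\le\sigma^{1/3}$, so $\gamma\ge\lambda(1-\sigma^{1/3})$.
\end{proof}

\subsection{Comparison of Guaranteed Rates}
The gain can be much larger than a third of the exponent. For $m$ independent copies of \eqref{example}, the same computation shows that admissibility forces every $a_i\ge\log(1/\sigma)$, with equality possible. So $\ell_{cl}=\frac m2\log(1/\sigma)$ and $\ell_w=\frac2{m+2}\ell_{cl}$. With $m=10$ and $\lambda=\sigma=0.8$, the rate falls from $0.538$ to $0.136$.

For the scalar plant used in~\cite{huang}, with $A=\lambda=0.8$ and $C=Q=R=1$, take $M=2$. The optimal pair has $X=2$ and $e^{-a_1}=151/256$. The open-loop design of~\cite{huang} has rate $0.216$, and its closed-loop design guarantees $0.186$. The scheduler of Theorem~\ref{t2} has rate $0.129$.

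\section{Conclusion}\label{s6}
The biconvex design of the constant closed-loop weight is NP-hard to approximate, and its global optimum is conservative. Whitening the innovation lowers the guaranteed exponent by at least a third, which is the most possible in the setting of Proposition~\ref{p1}. With a Kalman filter at the sensor, this gain is obtained to any tolerance by a sequence of convex programs.

Our comparison is with the rate that~\cite{huang} guarantees. The actual rate of a constant weight can be lower than its guarantee, and we do not claim to solve Problem~\ref{q1} exactly. That problem, and channels with memory, are left for future work.

\appendix
\subsection{Properties of $\varphi$ and of Admissible Pairs}\label{aA}
The function $\varphi$ is monotone and positively homogeneous, and is unchanged by appending zeros. Since $\sum_i(a_i-\ell)_+=\max_{j\ge0}\sum_{i\le j}(a_i-\ell)$, the number $\varphi(a)$ is the unique $\ell\ge0$ with
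\begin{equation}\label{root}
\textstyle\sum_i(a_i-\ell)_+=2\ell.
\end{equation}

A matrix $H$ satisfying \eqref{frame} is obtained by diagonalizing $S(X)^{1/2}ZS(X)^{1/2}$. It gives $W(X,Z)=H^\top\diag(1-e^{-a_i})H$. With $b_i=XC^\top H^\top\e_i$, we get
\begin{equation}\label{gframe}
g_{\lambda,Z}(X)=h(X)-\lambda\sum_i(1-e^{-a_i})Ab_ib_i^\top A^\top.
\end{equation}

\begin{lemma}\label{l2}
Let $X>0$, $Z\ge0$, $a=a(X,Z)$ and $\lambda'=\rho\lambda\in(0,1]$. If $\rho\ge1$ or $a_1<\rho$, there is $Z'\ge0$ with $g_{\lambda',Z'}(X)=g_{\lambda,Z}(X)$. The list $a'=a(X,Z')$ satisfies $a_i'\le a_i/\rho$ if $\rho\ge1$, and $a_i'\le a_i/(\rho-a_1)$ if $a_1<\rho$.
\end{lemma}
\begin{proof}
Define $a_i'$ by $1-e^{-a_i'}=(1-e^{-a_i})/\rho$, put $Z'=H^\top\diag(e^{a_i'}-1)H$, and apply \eqref{gframe}. If $\rho\ge1$, convexity of the exponential gives $e^{-a_i'}\ge e^{-a_i/\rho}$. If $a_1<\rho$, then $a_i'\le-\log(1-a_i/\rho)\le a_i/(\rho-a_i)$.
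\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{aB}
For later use we prove slightly more. We allow $R\ge0$, with the Gram--Schmidt convention of Section~\ref{s4}. We also allow process noise covariances $Q_k\ge0$ such that $Q_k\le Q$ for all large $k$, where $Q>0$ is the matrix used in $\G$. In this generality $b_i(P_k^-)$ means $\Cov(x_k,\xi_{k,i}\mid\I_{k-1})$. It is zero for a freshly drawn entry, and it agrees with the earlier definition when $R>0$.

Assume that $x_k$ is Gaussian given $\I_{k-1}$. Under this conditioning, $\xi_k\sim\mathcal N(0,I)$ and
\[
x_k=\hat x_k^-+\textstyle\sum_ib_{k,i}\xi_{k,i}+\tilde x_k,
\]
where $\tilde x_k\sim\mathcal N(0,P_k^--\sum_ib_{k,i}b_{k,i}^\top)$ is independent of $(\xi_k,z_k,\eta_k,\varepsilon_k)$. A busy slot reveals nothing about $x_k$. A packet reveals $\sum_ib_{k,i}\xi_{k,i}$. Silence in an idle slot multiplies the density of $\xi_k$ by \eqref{trigger}. It therefore has conditional probability $q$ and leaves $\xi_k\sim\mathcal N(0,\diag((1+\theta_i)^{-1}))$. These three cases give \eqref{update} and the rate. The time update adds independent Gaussian noise, which completes the induction.

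Averaging \eqref{update} gives $\E[P_{k+1}^-\mid\I_{k-1}]\le\G(P_k^-)$ for all large $k$. We show that $\G$ is monotone and concave. Let $H_j$ consist of the first $j$ rows of $H$. By the Gram--Schmidt construction,
\[
r_j(P)=P-\textstyle\sum_{i\le j}b_i(P)b_i(P)^\top
\]
is the error covariance after observing $H_jy$ from the prior covariance $P$. Hence, for every $u\in\mathbb R^n$,
\begin{multline*}
u^\top r_j(P)u=\min_{v\in\mathbb R^j}\big\{v^\top H_jRH_j^\top v\\
+(u-C^\top H_j^\top v)^\top P(u-C^\top H_j^\top v)\big\}.
\end{multline*}
This is a minimum of nondecreasing affine functions of $P$, so $r_j$ is monotone and concave. With $\mu_{m+1}=0$, summation by parts gives
\[
\G(P)=h\Big((1-\lambda\mu_1)P+\lambda\sum_{j=1}^m(\mu_j-\mu_{j+1})r_j(P)\Big).
\]
All coefficients are nonnegative because the $\theta_i$ decrease. Thus $\G$ is monotone and concave, and $\E[P_{k+1}^-]\le\G(\E[P_k^-])$ for all large $k$.

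Let $\G(X)\le X$, and choose $c\in(0,1]$ with $Q\ge cX$. Concavity and $\G(0)=Q$ give, for $t\ge0$,
\[
\G((1+t)X)\le(1+t)\G(X)-tQ\le(1+(1-c)t)X.
\]
Each $\E[P_k^-]$ is finite, so it is at most $(1+t)X$ for some $t$. Iterating the last inequality proves $\limsup_k\E[P_k^-]\le X$.

\subsection{Proof of Theorem~\ref{t2}}\label{aC}
1) Put $\ell=\varphi(a)$. By \eqref{root}, $q=e^{-\ell}$, and so
\[
\mu_i=1-e^{-\max\{a_i,\ell\}}\ge1-e^{-a_i}.
\]
By \eqref{frame}, $T(X)=I$ and $b_i(X)=b_i$. Comparing \eqref{G} with \eqref{gframe} gives $\G(X)\le g_{\lambda,Z}(X)\le X$. Finally, $\varphi(a)\le\frac13\sum_ia_i$ by \eqref{phi}.

2) Let $(H,\theta)$ be certified by $X$, with $q=e^{-\ell}$. Put
\begin{gather*}
\tilde H=T(X)^{-1}H,\qquad a_i=\ell+\log(1+\theta_i),\\
Z=\tilde H^\top\diag(e^{a_i}-1)\tilde H.
\end{gather*}
Then $\mu_i=1-e^{-a_i}$, so $g_{\lambda,Z}(X)=\G(X)$ and $(X,Z)$ is admissible. By \eqref{root}, $\varphi(a)=\ell$. Together with 1), this proves the formula for $\ell_w$. The minimum is attained because $\varphi(a)\ge a_1/3$ bounds $Z$ on sublevel sets.

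3) With equal weights, all $\mu_i$ equal $\mu=1-q^{1+2/m}$, and $\G(X)=h((1-p)X+p\,r(X))$ with $p=\lambda\mu$. Put $V=X^{-1}$, so that $r(X)=(V+C^\top R^{-1}C)^{-1}$. By Schur complements, certification is equivalent to $V\ge M^{-1}$ and
\[
\begin{bmatrix}
V&\sqrt p\,VA&\sqrt{1-p}\,VA&V\\
\ast&V+C^\top R^{-1}C&0&0\\
\ast&\ast&V&0\\
\ast&\ast&\ast&Q^{-1}
\end{bmatrix}\ge0,
\]
where $\ast$ denotes symmetric blocks. Feasibility is monotone in $\mu$, so bisection applies. For an optimal pair of Problem~\ref{q2} we have $a_i\le2\ell_{cl}$, so \eqref{gframe} shows that $\mu=1-e^{-2\ell_{cl}}$ is feasible. Its exponent is $-\frac m{m+2}\log(1-\mu)=\frac{2m}{m+2}\ell_{cl}$.

\subsection{Proof of Theorem~\ref{t3}}\label{aD}
We use two known results.

\emph{Gap exact cover~\cite{bglr,abss}.} For each constant $K>1$, the following is NP-hard. Given subsets $\mathcal S_1,\dots,\mathcal S_{m-1}$ of a finite set $\mathcal U$ and an integer $1\le\kappa<m$, distinguish the case in which at most $\kappa$ of the sets partition $\mathcal U$ from the case in which every cover of $\mathcal U$ uses at least $K\kappa$ sets. Our encoding of exact covers by heavily weighted linear equations follows~\cite{abss}.

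\emph{Prediction errors~\cite{wm}.} Let $\langle\cdot\rangle$ denote the average over $\omega\in[0,\pi]$. Consider a stationary process with a real, even, continuous spectral density $\Psi\ge I$, normalized so that its covariance is $\langle\Psi\rangle$. Its one-step prediction error covariance $\Omega(\Psi)$ satisfies
\begin{equation}\label{szego}
\log\det\Omega(\Psi)=\langle\log\det\Psi\rangle.
\end{equation}
Each quadratic form of $\Omega(\Psi)$ is an infimum, over predictors, of error variances that are nondecreasing in $\Psi$. Hence $\Omega$ is monotone, and $\Omega(\Psi)\le\langle\Psi\rangle$.

\emph{Step 1: Constants.} For a rational $0<\alpha<\min\{\lambda,\frac1{10}\}$, put
\[
\alpha_0=\frac{2\alpha}{3\pi},\qquad
\ell_\epsilon=\frac{\alpha_0(1+2\alpha)}{2(\lambda-\alpha)},\qquad
j_0=\lceil1/\alpha\rceil.
\]
Fix $\alpha$ so small that $e^{2\ell_\epsilon}\le1+\epsilon$ and $(1-3\alpha)\alpha_0/\lambda\ge(2-\epsilon)\ell_\epsilon$. Fix $K$ with $K\alpha^2/6\ge\max\{j_0+2,\,2/\epsilon\}$. Given a cover instance, let $p=m+|\mathcal U|+p_0$, where the integer $p_0$ is a large constant depending on $\alpha$ and $K$. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly over instances.

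\emph{Step 2: Narrowband spectra.} For rational $c\in[0,\frac12]$ and $\beta\in(0,\frac18]$, and an integer $\nu\ge1$, let
\[
f(\omega)=\Big(1+\tfrac14\big(\beta^2-(\cos\omega-c)^2\big)\Big)^{2\nu}.
\]
This is the spectrum of a moving average with $4\nu+1$ rational coefficients, and $f\le e^{\nu\beta^2/2}$. We have $f>1$ exactly on the band $B=\{\omega:|\cos\omega-c|<\beta\}$, and $\langle1_B\rangle\le\beta$. Substituting $t=\cos\omega-c$ and using $\int_{-\beta}^\beta\frac14(\beta^2-t^2)\,dt=\beta^3/3$, we get
\[
\Gamma(f):=\langle1_B\log f\rangle=\frac{2\nu\beta^3}{3\pi\sqrt{1-c^2}}\,(1+O(\beta)).
\]
For $0<t\le1$,
\begin{equation}\label{band}
\langle1_B\log(1+tf)\rangle\ge\Gamma(f)-\beta\log(1/t).
\end{equation}
Define $f_0,\dots,f_{m-1}$ by
\[
(c,\beta,\nu)=\begin{cases}(0,\ p^{-3},\ \lceil\alpha p^9\rceil),&j=0,\\
(\frac j{2p},\ p^{-2},\ \lceil\alpha^2p^6/\kappa\rceil),&j\ge1.\end{cases}
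\]
Then $\Gamma(f_0)=\alpha_0+o(1)$. For $j\ge1$ the bands are disjoint, and
\begin{equation}\label{light}
\frac{\alpha^2}{5\kappa}\le\Gamma(f_j)\le\frac{\alpha^2}{4\kappa},\qquad f_j\le e^{p^2}.
\end{equation}

\emph{Step 3: The plant.} Index the outputs by $0,\dots,m-1$. The state is a concatenation of shift registers, so $A$ is nilpotent and $\|A\|\le1$.
\begin{itemize}
\item The first register has input cell $x^{(2)}$, which shifts into $x^{(1)}$. The cell $x^{(2)}$ is added to output $0$, and $x^{(1)}$ is not measured.
\item For each $j\ge1$, one register adds the moving average for $f_j$ to output $j$.
\item Each output receives the moving average for $f_0$ from a further register of its own.
\end{itemize}
Let $Q$ be diagonal, with entry $1$ at the input cells and entry $\sigma=p^{-2}/(100n^2(1+\|C\|_F^2))$ elsewhere. For $u\in\mathcal U$, put $c_u=-\e_0+\sum_{j:u\in\mathcal S_j}\e_j$. Set
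\begin{align*}
R&=I+p^3\textstyle\sum_uc_uc_u^\top,\\
M&=\diag\big(1-\tfrac14p^{-2},\ (2+8p^2)I_{n-1}\big).
\end{align*}
The data are rational and computable in time polynomial in $p$, and $n\ge8p^2$. The stationary state covariance is at most $(1+n\sigma)I\le2I$. The output spectrum is
\[
\Phi=R+\e_0\e_0^\top+f_0I+\Phi_1+\Phi_2,\quad \Phi_1=\sum_{j\ge1}f_j\e_j\e_j^\top.
\]
Here $\Phi_2$ is diagonal and comes from the noises of variance $\sigma$. It satisfies $0\le\Phi_2\le\sigma n^2\|C\|^2I\le I$.

For $Z\ge0$, the map $g_{1,Z}$ is the Riccati map for the measurement $Z^{1/2}y_k$ plus independent standard white noise. Let $X_Z$ be its fixed point. Then $Q\le X_Z\le2I$, and $X_Z\le X$ whenever $X>0$ and $g_{1,Z}(X)\le X$. The innovation covariance of this measurement is
\begin{equation}\label{innov}
I+Z^{1/2}S(X_Z)Z^{1/2}=\Omega(I+Z^{1/2}\Phi Z^{1/2}),
\end{equation}
and the logarithms of its eigenvalues form $a(X_Z,Z)$. The second row of $A$ is zero, so the second column of $X_Z$ is the second coordinate vector. The Riccati equation then gives
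\begin{equation}\label{target}
(X_Z)_{11}=1+\sigma-\e_0^\top W(X_Z,Z)\e_0.
\end{equation}

\emph{Step 4: An exact cover gives (Y).} Let $\mathcal J$ index a partition with $|\mathcal J|\le\kappa$. Put $d=\e_0+\sum_{j\in\mathcal J}\e_j$ and $Z=p^{-2}dd^\top$. Then $c_u^\top d=0$ for all $u$, so
\[
d^\top\Phi d\le5p\prod_{j\in\mathcal J\cup\{0\}}\max\{1,f_j\}.
\]
Only the first entry of $a=a(X_Z,Z)$ is nonzero. By \eqref{szego}, \eqref{light} and \eqref{innov},
\[
a_1\le\frac5p+\Gamma(f_0)+\frac{\alpha^2}4\le\alpha_0(1+2\alpha)\le\alpha.
\]
Since $W=e^{-a_1}Z$ and $e^{-a_1}\ge0.9$, \eqref{target} gives $(X_Z)_{11}\le1-\frac12p^{-2}$. A positive semidefinite matrix with diagonal blocks $X',X''$ is at most $\diag((1+t)X',(1+1/t)X'')$ for every $t>0$. Taking $t=\frac14p^{-2}$ gives $X_Z\le M$. Thus $(X_Z,Z)$ is admissible for access probability $1$. Lemma~\ref{l2} with $\rho=\lambda$ yields a pair that is admissible for $\lambda$ and has $\ell\le\ell_\epsilon$.

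\emph{Step 5: No small cover gives (N).} Take a pair that is admissible for $\lambda$ and $(1+\frac1n)M$, with list $a'$. Apply Lemma~\ref{l2} with $\rho=1/\lambda$, call the new weight $Z$, and decrease $X$ to $X_Z$. Then $a=a(X_Z,Z)$ satisfies $a_i\le\lambda a_i'$. By Step 1, it suffices to prove
\begin{equation}\label{goal}
\textstyle\sum_ia_i\ge K\alpha^2/6,\qquad\varphi(a)\ge(1-3\alpha)\alpha_0.
\end{equation}
As $n\ge8p^2$, we have $(X_Z)_{11}\le1-\frac18p^{-2}$. Since $W\le Z$, \eqref{target} gives $Z_{00}\ge\frac18p^{-2}$.

If $c_u^\top Zc_u\ge\frac1{32}p^{-2}$ for some $u$, then $S(X_Z)\ge p^3c_uc_u^\top$ gives $a_1\ge\log(1+p/32)$, and \eqref{goal} holds for large $p$. Assume otherwise. The triangle inequality for the seminorm $\|Z^{1/2}\cdot\|$ gives, for every $u$,
\[
\sum_{j:u\in\mathcal S_j}\sqrt{Z_{jj}}\ge\frac1{\sqrt8\,p}-\frac1{\sqrt{32}\,p}=\frac1{\sqrt{32}\,p}.
\]
Hence $\mathcal J=\{j\ge1:Z_{jj}\ge\frac1{32}p^{-4}\}$ indexes a cover, and $|\mathcal J|\ge K\kappa$.

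Let $\tilde a_i=\log\eig_i\Omega(I+Z^{1/2}\Phi_1Z^{1/2})$. Monotonicity gives $\tilde a_i\le a_i$. The determinant of $I+Z^{1/2}\Phi_1Z^{1/2}$ is at least $1+Z_{jj}f_j$ for each $j\ge1$. Integrating over the disjoint bands and using \eqref{szego}--\eqref{light} and $\kappa\le p$, we obtain
\[
\sum_i\tilde a_i\ge|\mathcal J|\Big(\frac{\alpha^2}{5\kappa}-\frac{\log(32p^4)}{p^2}\Big)\ge\frac{K\alpha^2}6.
\]
This proves the first part of \eqref{goal}. For the second part there are two cases.

Suppose that $j_0\le m$ and $\eig_{j_0}Z\ge e^{-2p^2}$. We have $\Phi\ge f_0I$, and the spectrum $I+f_0Z$ is diagonal in an eigenbasis of $Z$. By monotonicity, the scalar case of \eqref{szego}, and \eqref{band},
\[
a_{j_0}\ge\langle\log(1+f_0\eig_{j_0}Z)\rangle\ge\Gamma(f_0)-2/p.
\]
Since $\frac{j_0}{j_0+2}\ge1-2\alpha$, it follows that $\varphi(a)\ge\frac{j_0}{j_0+2}a_{j_0}\ge(1-3\alpha)\alpha_0$.

Otherwise $\eig_iZ<e^{-2p^2}$ for all $j_0\le i\le m$. By \eqref{light}, $\Omega(I+Z^{1/2}\Phi_1Z^{1/2})\le I+e^{p^2}Z$, so $\tilde a_i\le e^{-p^2}$ for these $i$. Therefore $\sum_{i<j_0}a_i\ge K\alpha^2/6-1\ge j_0+1$, and $\varphi(a)\ge1$. This proves \eqref{goal}.

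\subsection{Proof of Lemma~\ref{l1}}\label{aE}
Apply Appendix~\ref{aB} to the process $s_k$, with $(C,R,Q_k,Q)$ replaced by $(I,0,G_k,G+\delta I)$. It shows that $s_k$ is conditionally Gaussian, with measurement update \eqref{update} and time update driven by $G_k$. The error $x_k-s_k$ is independent of $(s_k,\I_k)$. Hence $x_k$ is conditionally Gaussian with the same conditional means as $s_k$, and
\[
P_k^-=\bar P_k+\Cov(s_k\mid\I_{k-1}).
\]
Since the triple is balanced, $q=(\det N/\det U)^{1/2}=e^{-\ell}$. Also $b_i(U)=H^{-1}\e_i$, so $\sum_i\mu_ib_i(U)b_i(U)^\top=U-qN$. Thus \eqref{fa} is exactly $\G(U)\le U$. It follows that $\limsup_k\E[P_k^-]\le\bar P+U\le(1+2\delta)M$.

\subsection{Proof of Theorem~\ref{t4}}\label{aF}
\emph{Step 1: Comparison with Problem~\ref{q2}.} Let $(X,Z)$ be admissible, with $a_i,b_i$ as in \eqref{gframe}. Then $X=r(X)+\sum_ib_ib_i^\top$. With $P=r(X)+\sum_ie^{-a_i}b_ib_i^\top$, admissibility gives
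\begin{equation}\label{XP}
X\ge(1-\lambda)AXA^\top+\lambda APA^\top+Q.
\end{equation}
In particular $X\ge h(r(X))$. Iterating this monotone map gives $X\ge X_K$, so $r(X)\ge\bar P$. Put $c=1+2\delta$ and $E=c\,r(X)-\bar P>0$, and define
\begin{align*}
\hat U&=cX-\bar P=E+c\textstyle\sum_ib_ib_i^\top,\\
\hat D&=cP-\bar P=E+c\textstyle\sum_ie^{-a_i}b_ib_i^\top.
\end{align*}
Then $0<\hat D\le\hat U\le cM-\bar P$. Multiply \eqref{XP} by $c$, subtract $\bar P$, and use $G=h(\bar P)-\bar P$ and $Q\ge I$. This gives
\begin{equation}\label{UD}
\hat U\ge(1-\lambda)A\hat UA^\top+\lambda A\hat DA^\top+G+2\delta I.
\end{equation}

Choose $\hat H$ with $\hat H\hat U\hat H^\top=I$ and $\hat H\hat D\hat H^\top=\diag(e^{-\hat a_i})$, where $\hat a_1\ge\dots\ge\hat a_n\ge0$. Set $a_i=0$ and $b_i=0$ for $i>m$. Every $u$ orthogonal to $b_1,\dots,b_{i-1}$ satisfies $u^\top\hat Uu\le e^{a_i}u^\top\hat Du$. By the Courant--Fischer theorem, $\hat a_i\le a_i$. Put
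\[
\ell=\varphi(\hat a),\qquad N=\hat H^{-1}\diag(e^{-(\hat a_i-\ell)_+})\hat H^{-\top}.
\]
Then $N\le\hat U$ and $e^{-\ell}N\le\hat D$, and \eqref{fc} holds by \eqref{root}. So $(\hat U,N,\ell)$ is feasible with $\ell\le\varphi(a)$, which proves $\ell_f\le\ell_w$.

Every feasible triple satisfies
\begin{equation}\label{box}
\delta I\le U\le3\|M\|I,\qquad e^{-2\ell}U\le N\le U.
\end{equation}
Hence an optimal triple $(U_*,N_*,\ell_f)$ exists.

\emph{Step 2: Initialization.} By \eqref{XP}, $\sqrt{1-\lambda}\,A$ is stable. The equation in line 1 of Algorithm~\ref{alg} therefore has a unique solution $U>0$, and $U\le\hat U$ by \eqref{UD}. The definition of $L$ gives $e^{-L}AUA^\top\le\delta I$, so $(U,U,L)$ is feasible and $\ell_0\le L$. Also $L>1$, because $M\ge Q\ge I$.

\emph{Step 3: Geodesic convexity.} For $\tau\in[0,1]$ and $Y,Y'>0$, let
\[
Y\#_\tau Y'=Y^{1/2}(Y^{-1/2}Y'Y^{-1/2})^\tau Y^{1/2},
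\]
extended to semidefinite matrices by decreasing limits. By~\cite{kubo}, this mean is monotone in each argument, $Y\#_\tau Y=Y$, and
\begin{align*}
(Y_1+Y_2)\#_\tau(Y_1'+Y_2')&\ge Y_1\#_\tau Y_1'+Y_2\#_\tau Y_2',\\
(AYA^\top)\#_\tau(AY'A^\top)&\ge A(Y\#_\tau Y')A^\top.
\end{align*}
Join two feasible triples $(U,N,\ell)$ and $(U',N',\ell')$ by the path
\[
\big(U\#_\tau U',\ N\#_\tau N',\ (1-\tau)\ell+\tau\ell'\big).
\]
Scalar factors satisfy $(cY)\#_\tau(c'Y')=c^{1-\tau}c'^{\,\tau}\,Y\#_\tau Y'$. Taking the mean of the two inequalities \eqref{fa} and applying these properties proves \eqref{fa} along the path. Monotonicity proves \eqref{fb}. Constraint \eqref{fc} holds because $\log\det(Y\#_\tau Y')$ is affine in $\tau$. The objective is also affine in $\tau$, so every local minimum is global.

\emph{Step 4: Convergence.} Let $(U_t,N_t,\ell_t)$ be feasible and balanced, with $\Delta_t=\ell_t-\ell_f\in[0,L]$. Up to a constant, line 4 minimizes
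\begin{align}
J(U,N)&=\tr(U_t^{-1}U)-n+\log\det U_t-\log\det N\notag\\
&=\log\frac{\det U}{\det N}+\sum_i(e^{d_i}-1-d_i),\label{J}
\end{align}
where the $e^{d_i}$ are the eigenvalues of $U_t^{-1}U$. The minimum is attained, since the feasible set is bounded and $J\to\infty$ as $N$ becomes singular.

Since $\ell_t\ge\ell_f$, the triple $(U_*,N_*,\ell_t)$ is feasible. By Step 3, $(U_t\#_\tau U_*,N_t\#_\tau N_*)$ is a candidate in line 4. Take $\tau=\Delta_t/(nL^2)\le1/L$. At this candidate, the first term of \eqref{J} is at most $2\ell_t-2\tau\Delta_t$, and \eqref{box} gives $|d_i|\le\tau L\le1$. As $e^d-1-d\le d^2$ for $|d|\le1$, the minimizer $(U,N)$ satisfies
\[
\log\frac{\det U}{\det N}\le J(U,N)\le2\ell_t-\frac{\Delta_t^2}{nL^2}.
\]
Thus $(U,N,\ell_t)$ is feasible, and the next iterate is feasible and balanced. By \eqref{balance},
\[
0\le\Delta_{t+1}\le\Delta_t-\frac{\Delta_t^2}{n(n+2)L^2}.
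\]
As long as $\Delta_{t+1}>0$, this implies $1/\Delta_{t+1}\ge1/\Delta_t+1/(n(n+2)L^2)$. Summing proves \eqref{rate}.

\subsection{Proof of Corollary~\ref{c2}}\label{aG}
Steps 3 and 4 above need only a feasible initial triple. So every run that is not skipped meets the covariance bound, by Lemma~\ref{l1}. Let $j=\lceil\log_2(\epsilon/\ell_{cl})\rceil_+$ and $\rho=2^{-j}$, so that $\rho\epsilon\le\ell_{cl}$.

If $j\ge1$, then $\ell_{cl}<2\rho\epsilon$, and an optimal pair of Problem~\ref{q2} has $a_1<4\rho\epsilon$. By Lemma~\ref{l2}, Problem~\ref{q2} with access probability $\rho\lambda$ is feasible and has value at most $\ell_{cl}/(\rho(1-4\epsilon))$. The same is trivially true if $j=0$. By Theorem~\ref{t4}, run $j$ is not skipped, and it returns $\ell'$ with
\[
\rho\ell'\le\frac{2\ell_{cl}}{3(1-4\epsilon)}+\rho\epsilon^2\le\Big(\frac23+7\epsilon\Big)\ell_{cl}.
\]
Its rate is $\rho\lambda(1-e^{-\ell'})$, which is at most $\lambda(1-e^{-\rho\ell'})$ by concavity.

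\end{document}
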